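\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tr}{{\rm Tr}}

\begin{document}

\title{Logarithmic Berry--Esseen bounds for\\ quantum U-statistics with quadratic limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $U_n$ be the quantum $U$-statistic of a fixed kernel in an i.i.d.\ state on $(\mathbb{C}^d)^{\otimes n}$, with mean $\theta$. When the first Hoeffding projection vanishes, $(n-1)(U_n-\theta)$ converges to a quadratic form in canonical variables. It is shown that the worst-case rate of this convergence is $1/\log n$, whereas the classical rate is polynomial.

If the linear flow generated by the form has no exponentially growing direction, the Wasserstein error is polynomially small. Otherwise the Kolmogorov error is at most $(\varpi+o(1))/\log n$, where $\varpi=2.622\ldots$ is the lemniscate constant. This constant is attained by an order two kernel on a qubit in a pure state. It remains optimal for faithful states if kernels of arbitrary order are allowed. For every faithful state other than the maximally mixed one, some order two kernel has Kolmogorov error of exact order $1/\log n$.
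\end{abstract}

\section{Introduction}

Consider a classical $U$-statistic $U_n$ with mean $\theta$, whose first Hoeffding projection vanishes and whose second does not. Then $n(U_n-\theta)$ converges to a quadratic form in Gaussian variables, and it does so polynomially fast. For a fixed kernel with a finite third moment the Kolmogorov error is $O(n^{-1/6})$ \cite{Liu}, and under further moment and rank conditions it is $O(n^{-1})$ \cite{BG}. Even the slow examples of \cite{HO}, in which the model changes with $n$, have a polynomial rate.

Gu\c{t}\u{a} and Butucea \cite{GB} introduced the quantum version
$$
U_n=\binom{n}{r}^{-1}\sum_{\beta}K^{(\beta)},\qquad \theta=\Tr(\rho^{\otimes r}K).
$$
Here $K$ is a selfadjoint, permutation invariant operator on $(\mathbb{C}^d)^{\otimes r}$, the sum is over the $r$-element subsets of $n$ systems, and the state is $\rho^{\otimes n}$. They proved convergence in moments for all kernels, and convergence in distribution for non-degenerate kernels and for kernels of order two. In their outlook they ask for a rate in the non-degenerate case. The subject of this paper is the rate in their other distributional theorem, where the limit is a quadratic form $U$ in canonical variables.

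We allow any state and any fixed kernel whose first Hoeffding projection vanishes. Let $\mu_n$ be the law of $(n-1)(U_n-\theta)$ and $\mu$ the law of $U$. Let $d_K$ and $d_W$ be the Kolmogorov and Wasserstein distances, i.e.\ the $L^\infty$ and $L^1$ distances between distribution functions. The form $U$ generates a linear flow on the canonical variables, with an exponential growth rate $\kappa\geq0$. If $\kappa=0$ then $d_W(\mu_n,\mu)$ is polynomially small. If $\kappa>0$, Theorem \ref{th.upper} gives
\begin{equation}\label{eq.intro}
\begin{split}
\limsup_{n\to\infty}\,(\log n)\,d_K(\mu_n,\mu)&\leq\varpi:=\frac{\Gamma(1/4)^2}{2\sqrt{2\pi}}=2.622\ldots,\\
\limsup_{n\to\infty}\,(\log n)\,d_W(\mu_n,\mu)&\leq\frac{\pi\kappa}{2}.
\end{split}
\end{equation}
Neither bound can be improved. Both are equalities, with limits in place of upper limits, for
$$
\rho=|0\rangle\langle0|,\qquad K=|00\rangle\langle11|+|11\rangle\langle00|+|11\rangle\langle11|
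$$
(Theorem \ref{th.pure}). Thus $\varpi$, which depends on neither the dimension nor the kernel, plays the role of Esseen's asymptotically best constant in the Central Limit Theorem \cite{Esseen}.

The slow rate also occurs for the faithful states of \cite{GB}. Their first order two example, $K=\frac12(\sigma_x\otimes\sigma_y+\sigma_y\otimes\sigma_x)$, has Kolmogorov error of exact order $1/\log n$ (Theorem \ref{th.example}). With kernels of higher order, faithful qubit states come arbitrarily close to the constant $\varpi$ (Theorem \ref{th.faithful}).

We know of no earlier rate for degenerate quantum $U$-statistics. The recent work \cite{DWC} treats variances, concentration and non-degenerate moderate deviations. The polynomial rates in the quantum central limit theorems of \cite{BSS,BDLR} concern linear fluctuations and bosonic convolutions.

The mechanism behind our lower bounds is known in semiclassical analysis. The statistic is a mean field hamiltonian, $\rho$ is an unstable equilibrium, and in one degree of freedom the levels near such an equilibrium have spacing of order $1/\log n$. See \cite{CP} for Schr\"odinger operators, \cite{RP} for spins and \cite{HGUR} for bosons; Lemma \ref{lemma.spacing} is an elementary instance. What is new here is the upper bound in every dimension and state, its optimal constant, and the survival of the obstruction in mixed states, where about $\sqrt n$ different spectra are superposed.

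The paper is organised in five further sections and a conclusion. Section \ref{sec.setup} describes the statistic and its limit. Section \ref{sec.char} compares their characteristic functions up to time $(1-\epsilon)\kappa^{-1}\log n$, and section \ref{sec.upper} deduces \eqref{eq.intro}. Sections \ref{sec.pure} and \ref{sec.faithful} contain the lower bounds for pure and for faithful states.

\section{Degenerate kernels and their limits}\label{sec.setup}

Throughout, $\rho$ and $K$ are fixed, and constants may depend on them but not on $n$. Let $A_1,\dots,A_D$, with $D=d^2-1$, be a basis of the selfadjoint matrices satisfying $\Tr(\rho A)=0$. Expand $K$ in tensor products of $\mathbf 1,A_1,\dots,A_D$. The Hoeffding projection $K_l$ is the part whose non-identity factors occupy exactly the first $l$ places. If $U_{n,l}$ is its $U$-statistic, then $U_n=\theta+\sum_{l\geq1}\binom rlU_{n,l}$. We call $K$ {\it degenerate} if $K_1=0$, and assume this from now on. Write
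$$
T_n:=(n-1)(U_n-\theta),\qquad \binom r2K_2=\sum_{i,j}k_{ij}A_i\otimes A_j,\qquad \omega_{jl}:=i\Tr(\rho[A_j,A_l]).
$$
The matrix ${\bf k}=(k_{ij})$ is real symmetric and $\omega$ is real antisymmetric.

\begin{definition}
The instability exponent $\kappa$ is the largest real part of an eigenvalue of $L:=2{\bf k}\omega$.
\end{definition}

A change of basis replaces $L$ by a similar matrix. Since $L^T=-2\omega{\bf k}$ has the same spectrum as $-L$, the spectrum of $L$ is symmetric about the origin. Hence $\kappa\geq0$ and
$$
\|e^{tL}\|\leq C(1+|t|)^{D-1}e^{\kappa|t|}.
$$

Regard $M(\mathbb{C}^d)$ as a Hilbert space with the Hilbert--Schmidt product, on which matrices act by left multiplication, and let $\mathcal H_n$ be its $n$-th symmetric tensor power. Then $\mu_n$ is the law of $T_n$ in the vector $\Omega:=(\rho^{1/2})^{\otimes n}\in\mathcal H_n$. Let $F_i:=n^{-1/2}\sum_pA_i^{(p)}$ be the fluctuation operators. For $x\in\mathbb R^D$ put $A(x):=\sum x_iA_i$ and $F(x):=\sum x_iF_i$. For a word ${\bf i}=(i_1,\dots,i_l)$ of length $|{\bf i}|=l$ put $F_{\bf i}:=F_{i_1}\cdots F_{i_l}$, and define
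$$
S_p(\psi)^2:=\sum_{0\leq|{\bf i}|\leq p}\|F_{\bf i}\psi\|^2 .
$$
Let $\mathcal R_p$ be the class of linear combinations, with coefficients bounded in $n$, of a fixed finite set of the operators $n^{-(|{\bf i}|-p)_+/2}F_{\bf i}$. Since $\|F_i\|\leq C\sqrt n$, we have
\begin{equation}\label{eq.crude}
S_{p+1}(\psi)\leq C\sqrt n\,S_p(\psi)
\end{equation}
with $C$ independent of $p$. In particular each $R\in\mathcal R_p$ satisfies $\|R\psi\|\leq C_RS_p(\psi)$.

\begin{lemma}\label{lemma.algebra}
Let $c:=\sum k_{ij}\Tr(\rho A_iA_j)$. There are $R\in\mathcal R_3$ and $R_1,\dots,R_D\in\mathcal R_2$ such that
\begin{align}
T_n&=\sum_{i,j}k_{ij}F_iF_j-c+n^{-1/2}R,\label{eq.poly}\\
i[T_n,F(x)]&=F(Lx)+n^{-1/2}\sum_jx_jR_j.\label{eq.motion}
\end{align}
\end{lemma}

\begin{proof}
As in \cite[Lemma 6.6]{GB}, apply inclusion--exclusion to
$$
n^{-l/2}\sum_{p_1,\dots,p_l\ {\rm distinct}}A_{i_1}^{(p_1)}\cdots A_{i_l}^{(p_l)}.
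$$
This gives a combination of products with one factor for each block of a partition of $\{1,\dots,l\}$. A singleton contributes some $F_i$. A block of size $b\geq2$ contributes $n^{-b/2}\sum_pA^{(p)}$ for a fixed matrix $A$, which is affine in the $F_i$ with bounded coefficients. Hence $(n-1)U_{n,l}\in n^{-1/2}\mathcal R_3$ for $l\geq3$. The term $l=2$ of $T_n$ equals $\sum k_{ij}F_iF_j-c-n^{-1/2}F(y)$, where $A(y)=\sum k_{ij}A_iA_j-c$. This proves \eqref{eq.poly}.

Next, $i[F_j,F_l]=\omega_{jl}+n^{-1/2}F(y_{jl})$ for fixed vectors $y_{jl}$. So commutation with $F_l$ maps $\mathcal R_3$ into $\mathcal R_2$, and \eqref{eq.motion} follows.
\end{proof}

Let $\mathcal F$ be the bosonic Fock space over the orthogonal complement of $\rho^{1/2}$. We denote its number operator by ${\bf N}$ and its vacuum again by $\Omega$. The canonical variables and the limit form are
$$
B_i:=a^*(A_i\rho^{1/2})+a(A_i\rho^{1/2}),\qquad U:=\sum_{i,j}k_{ij}B_iB_j-c ,
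$$
and $\mu$ is the law of $U$ in $\Omega$. For $r=2$ this is the limit in \cite[Theorem 7.2]{GB}.

We use three standard facts about quadratic hamiltonians \cite[Chapter 4]{Folland}: $U$ is essentially selfadjoint on the Schwartz space $\bigcap_p{\rm Dom}({\bf N}^p)$, the group $e^{itU}$ preserves this space, and it acts linearly on field operators. With $B(x):=\sum x_iB_i$, this gives $e^{itU}B(x)e^{-itU}=B(e^{tL}x)$. The characteristic functions of $\mu_n$ and $\mu$ are denoted by $\phi_n$ and $\phi$.

When $\kappa>0$ we fix an eigenvector of $L$ whose eigenvalue has real part $\kappa$, and let $W\subset\mathbb R^D$ be the span of its real and imaginary parts. Then $\dim W\leq2$, and $e^{-\kappa t}e^{tL}$ restricts to a bounded group on $W$.

\begin{lemma}\label{lemma.limit}
Let $\kappa>0$. Then $\Tr(\rho A(x)^2)>0$ for $0\neq x\in W$, and
$$
|\phi(t)|\leq(\cosh\kappa t)^{-1/2}.
$$
In particular $\mu$ has a continuous density $f$, and $\pi\kappa\|f\|_\infty\leq\varpi$.
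\end{lemma}

\begin{proof}
If $\Tr(\rho A(x)^2)=0$ then $A(x)\rho=\rho A(x)=0$, so $\omega x=0$ and $Lx=0$. For $x\in W$ this forces $x=0$.

Since $L^T\omega+\omega L=0$, the flow $e^{tL}$ preserves $\omega$. It contracts $W$ as $t\to-\infty$, so $\omega$ vanishes on $W$, and the $B(x)$ with $x\in W$ commute. Their joint laws in $\Omega$ and in $e^{-itU}\Omega$ are centred Gaussians with invertible covariances $V$ and $V_t$, where $\det V_t=e^{2\kappa t\dim W}\det V$. If $e^{2r_j}$ are the eigenvalues of $V^{-1}V_t$, it follows that $\max_j|r_j|\geq\kappa|t|$.

The overlap of two unit vectors is at most the Hellinger affinity of the outcome distributions of any measurement. Here the affinity is $\prod_j(\cosh r_j)^{-1/2}$, which proves the bound on $\phi$. The last claim follows by Fourier inversion from $\int_{\mathbb R}(\cosh t)^{-1/2}dt=2\varpi$.
\end{proof}

\section{Characteristic functions at logarithmic times}\label{sec.char}

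For short times the two evolutions can be compared in norm, using the excitation map of \cite{LNS}.

\begin{lemma}\label{lemma.short}
For all $t$ we have $|\phi_n(t)-\phi(t)|\leq Cn^{-1/2}|t|(1+|t|)^{3D}e^{3\kappa|t|}$.
\end{lemma}

\begin{proof}
Identify $\mathcal H_n$ with the subspace $\{{\bf N}\leq n\}$ of $\mathcal F$ by omitting the occupation number of the mode $\rho^{1/2}$. With $g:=\sqrt{(1-{\bf N}/n)_+}$ we have
$$
F_i=a^*(A_i\rho^{1/2})\,g+g\,a(A_i\rho^{1/2})+n^{-1/2}d\Gamma(A_i^\perp)1_{\{{\bf N}\leq n\}},
$$
where $A_i^\perp$ is the compression of $A_i$ to the complement of $\rho^{1/2}$. This formula extends $F_i$ by zero to $\mathcal F$. We extend $T_n$ by \eqref{eq.poly}, with the polynomial $R$ chosen formally selfadjoint.

Both $F_i$ and $B_i$ change ${\bf N}$ by at most one. On $\{{\bf N}=p\}$ their norms are at most $C\sqrt{p+1}$. Their difference has norm at most $C(p+1)/\sqrt n$ there, because $1-g\leq\sqrt{{\bf N}/n}$. Therefore
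$$
\|(T_n-U)\psi\|\leq Cn^{-1/2}\|({\bf N}+1)^{3/2}\psi\|.
$$
Any field operator $\Phi$ satisfies $i[U,\Phi]=B(y)$ for some $y$, so
$$
e^{itU}\Phi e^{-itU}=\Phi+\int_0^tB(e^{uL}y)\,du.
$$
As $({\bf N}+1)^3$ is a polynomial of degree six in field operators, we get $\|({\bf N}+1)^{3/2}e^{itU}\Omega\|\leq C(1+|t|)^{3D}e^{3\kappa|t|}$. Duhamel's formula for $(e^{itT_n}-e^{itU})\Omega$ completes the proof.
\end{proof}

This estimate is useless beyond $\kappa|t|=\frac16\log n$, and the optimal constant requires times six times longer. We first show that the fluctuations grow at the rate of the linearised flow until they are almost of size $\sqrt n$.

\begin{lemma}\label{lemma.moments}
Let $\gamma>\kappa$ and $0<\beta<1/2$, and let $(C_p)$ be a sequence of constants. There are constants $C'_p$ with the following property. If $\ell\geq1$ and a unit vector $\psi\in\mathcal H_n$ satisfy $S_p(\psi)\leq C_p\ell^p$ for all $p$, then for all $p$
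$$
S_p(e^{-itT_n}\psi)\leq C'_p\,(\ell e^{\gamma|t|})^p\qquad\text{whenever}\quad\ell e^{\gamma|t|}\leq n^\beta.
$$
\end{lemma}

\begin{proof}
Replacing $K$ by $-K$ if necessary, let $t\geq0$. A change of basis affects only the constants, so we may assume $L+L^T\leq2\gamma$. Write $S_p(t):=S_p(e^{-itT_n}\psi)\geq1$, and
$$
X_l(t):=\big(e^{itT_n}F_{\bf i}e^{-itT_n}\psi\big)_{|{\bf i}|=l}\in(\mathbb C^D)^{\otimes l}\otimes\mathcal H_n,
$$
so that $S_p^2=\sum_{l\leq p}\|X_l\|^2$. By \eqref{eq.motion} and the Leibniz rule, $\dot X_l$ is the sum of the actions of $L^T$ on the $l$ tensor factors of $X_l$, plus a remainder of norm at most
$$
Cl\,n^{-1/2}\sum_jn^{-(j-2)_+/2}\|X_{l-1+j}\|.
$$
Here $j$ runs over the lengths of the words in $R_1,\dots,R_D$, and $C$ does not depend on $l$. Using \eqref{eq.crude} we obtain
\begin{equation}\label{eq.hierarchy}
\dot S_p\leq p\gamma S_p+Cp\,n^{-1/2}S_{p+1}\leq p\Lambda S_p,
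\end{equation}
with $C$ and $\Lambda$ independent of $p$.

Let $\epsilon:=(1/2-\beta)/3$. Divide the allowed time interval into a bounded number of steps of length at most $\epsilon\Lambda^{-1}\log n$. Suppose that the assertion holds for all $p$ at the beginning of a step. The second inequality in \eqref{eq.hierarchy} gives $S_p=O(n^{p(\beta+\epsilon)})$ throughout the step, for each $p$.

Apply the inequality $y^2\leq M^2+M^{2-2j}y^{2j}$ to the leftmost letter of each word. For $M\geq1$ and $j\geq1$ this yields
$$
S_{p+1}\leq CMS_p+M^{1-j}S_{p+j}.
$$
Take $M=n^{\beta+2\epsilon}=n^{1/2-\epsilon}$, and $j=j(p)$ so large that the last term is bounded. The first inequality in \eqref{eq.hierarchy} becomes $\dot S_p\leq(p\gamma+O(n^{-\epsilon}))S_p$. Since $n^{-\epsilon}\log n$ is bounded, the assertion holds throughout the step with new constants.
\end{proof}

The next proof splits the evolution into a forward and a backward half, a device familiar from quantum chaos \cite{FND}. An unstable coordinate is concentrated in one half and spread out in the other, so the two are almost orthogonal.

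\begin{lemma}\label{lemma.long}
Let $\kappa>0$ and $1/7<\alpha<1$. There is $\delta>0$ such that
$$
|\phi_n(t)|\leq Cn^{-\delta/2}\qquad\text{for}\quad\tfrac17\log n\leq\kappa|t|\leq\alpha\log n.
$$
\end{lemma}

\begin{proof}
Choose $\gamma>\kappa$ and $0<\delta<1/14$ such that
$$
\frac\alpha2\Big(\frac{2\gamma}\kappa-1\Big)+4\delta\leq\frac12 .
$$
Put $\ell:=n^\delta$, $\tau:=|t|/2$ and $\psi_\pm:=e^{\mp i\tau T_n}\Omega$. Then $|\phi_n(t)|=|\langle\psi_-,\psi_+\rangle|$, and
\begin{equation}\label{eq.choice}
\ell e^{\gamma\tau}\leq n^{1/2-3\delta},\qquad n^{-1/2}e^{(2\gamma-\kappa)\tau}\leq\ell^{-4}.
\end{equation}
Fix $0\neq x\in W$ and define
$$
Y:=e^{-\kappa\tau}F(x),\qquad Y_\pm:=e^{\pm i\tau T_n}Ye^{\mp i\tau T_n},\qquad x_\pm:=e^{-\kappa\tau}e^{\pm\tau L}x.
$$
The vector $x_+$ stays in a compact subset of $W\setminus\{0\}$, while $|x_-|\leq Ce^{-\kappa|t|}\leq C\ell^{-2}$.

For $0\leq v\leq\ell$ let $\Omega_v:=e^{ivF(x_+)}\Omega$. The unitary here is the tensor power of $e^{ivA(x_+)/\sqrt n}$. Conjugating $F_i$ by it gives a combination of the $F_j$ with bounded coefficients, plus a scalar of size $O(v)$. Since $S_p(\Omega)$ is bounded in $n$, we have $S_p(\Omega_v)\leq C_p\ell^p$. Now integrate \eqref{eq.motion} by variation of constants, and use Lemma \ref{lemma.moments} with $p=2$ together with \eqref{eq.choice}:
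\begin{equation}\label{eq.linearised}
\|(Y_\pm-F(x_\pm))\Omega_v\|\leq Ce^{-\kappa\tau}n^{-1/2}\int_0^\tau e^{\gamma(\tau-u)}\ell^2e^{2\gamma u}du\leq C\ell^{-2}.
\end{equation}

Let $M:=\ell^{-1}\int_0^\ell e^{ivY}dv$. By \eqref{eq.linearised} we have $\|Y\psi_-\|=\|Y_-\Omega\|\leq C\ell^{-2}$, and so $\|M^*\psi_--\psi_-\|\leq C/\ell$. By \eqref{eq.linearised} and Duhamel's formula, $\|e^{ivY_+}\Omega-\Omega_v\|\leq C/\ell$ for $0\leq v\leq\ell$. Hence
$$
|\phi_n(t)|\leq\|M\psi_+\|+\frac C\ell\leq\Big\|\frac1\ell\int_0^\ell\Omega_v\,dv\Big\|+\frac{C'}\ell .
$$
The variance of $A(x_+)$ is bounded below by Lemma \ref{lemma.limit}, and $\ell=o(\sqrt n)$. So there is $c'>0$ such that, for large $n$,
$$
|\langle\Omega_{v'},\Omega_v\rangle|=\big|\Tr\big(\rho e^{i(v-v')A(x_+)/\sqrt n}\big)\big|^n\leq e^{-c'(v-v')^2}.
$$
The norm of the average of the $\Omega_v$ is therefore $O(\ell^{-1/2})$.
\end{proof}

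\section{The rate of convergence}\label{sec.upper}

We need two extremal functions, due to Beurling and Sz.-Nagy; see \cite{Vaaler}, where Beurling's function is also applied to Esseen's smoothing inequality. In our normalisation, there are real functions $e_+\geq0$ and $e_0$, with $e_0$ odd and
$$
\|e_+\|_1=\pi,\qquad\|e_0\|_1=\pi/2,
$$
such that $1_{[0,\infty)}+e_+$ and $1_{[0,\infty)}+e_0$ agree almost everywhere with entire functions of exponential type one, bounded on $\mathbb R$. The function $e_-(x):=-e_+(-x)\leq0$ has the same property.

\begin{theorem}[upper bounds]\label{th.upper}
Let $\rho$ be any state on $\mathbb C^d$ and let $K$ be a kernel of order $r\geq2$ with $K_1=0$.
\begin{enumerate}
\item If $\kappa=0$ then $d_W(\mu_n,\mu)=O(n^{-\delta})$ for some $\delta>0$ depending only on $d$.
\item If $\kappa>0$ then
\begin{align*}
\limsup_{n\to\infty}\,(\log n)\,d_K(\mu_n,\mu)&\leq\pi\kappa\|f\|_\infty\leq\varpi,\\
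\limsup_{n\to\infty}\,(\log n)\,d_W(\mu_n,\mu)&\leq\pi\kappa/2.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Delta(x):=(\mu_n-\mu)((-\infty,x])$. The second moments of $\mu_n$ are bounded, so $|\Delta(x)|\leq C/(1+x^2)$. For $\Theta\geq1$ put
$$
\eta:=\int_{-\Theta}^\Theta\frac{|\phi_n(t)-\phi(t)|}{|t|}\,dt.
$$
Let $e$ be one of $e_\pm,e_0$, and write $e^\Theta(x):=e(\Theta x)$ and $\hat e(t):=\int\exp(itx)e(x)dx$. By the Paley--Wiener theorem the continuous function $1-it\hat e(t)$ vanishes for $|t|\geq1$. The Fourier transform of $\Delta+e^\Theta*(\mu_n-\mu)$ is
$$
\frac{\phi_n(t)-\phi(t)}{-it}\Big(1-\frac{it}\Theta\,\hat e\Big(\frac t\Theta\Big)\Big).
$$
Thus, almost everywhere,
$$
\Delta=e^\Theta*\mu-e^\Theta*\mu_n+O(\eta).
$$
For $e=e_\pm$ the middle term has a fixed sign. For $e=e_0$ we integrate $|\Delta|$ over $|x|\leq\eta^{-1/2}$ and use the tail bound outside. This gives
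\begin{equation}\label{eq.smoothing}
d_K\leq\frac{\pi\|f\|_\infty}\Theta+C\eta,\qquad d_W\leq\frac\pi{2\Theta}+\|e_0^\Theta*\mu\|_1+C\sqrt\eta,
\end{equation}
where the first inequality assumes that $\mu$ has a bounded density $f$.

If $\kappa=0$ then $\eta\leq Cn^{-1/2}\Theta^{3D+1}$ by Lemma \ref{lemma.short}. Since $\|e_0^\Theta*\mu\|_1\leq\pi/(2\Theta)$, it suffices to take for $\Theta$ a small power of $n$.

If $\kappa>0$, take $\Theta=\alpha\kappa^{-1}\log n$ with $1/7<\alpha<1$. Then $\eta$ is polynomially small, by Lemma \ref{lemma.short} for $\kappa|t|\leq\frac17\log n$ and by Lemmas \ref{lemma.limit} and \ref{lemma.long} beyond. Moreover $\int e_0=0$, so
$$
\Theta\|e_0^\Theta*\mu\|_1\leq\int|e_0(y)|\,\|f(\cdot-y/\Theta)-f\|_1\,dy\longrightarrow0 .
$$
Insert this in \eqref{eq.smoothing}, let $n\to\infty$ and then $\alpha\to1$. The inequality $\pi\kappa\|f\|_\infty\leq\varpi$ is part of Lemma \ref{lemma.limit}.
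\end{proof}

\begin{remark}
{\rm If ${\bf k}\geq0$, the non-zero eigenvalues of ${\bf k}\omega$ are those of the antisymmetric matrix ${\bf k}^{1/2}\omega{\bf k}^{1/2}$, so $\kappa=0$. This covers both test statistics of \cite[Section 8]{GB} under their null hypotheses. When $\kappa=0$ the limit may be discrete \cite[Example 7.4]{GB}, and we make no claim about $d_K$.}
\end{remark}

\section{An extremal kernel of order two}\label{sec.pure}

We now take $d=2$ and
$$
\rho=\lambda|0\rangle\langle0|+(1-\lambda)|1\rangle\langle1|,\qquad\tfrac12<\lambda\leq1,\qquad s:=2\lambda-1,\qquad q:=\frac{1-\lambda}\lambda .
$$
Let $\sigma_-:=|1\rangle\langle0|$ and $\sigma_+:=\sigma_-^*$, and let $J_\pm$ and $Z$ be the sums of $\sigma_\pm$ and $\sigma_z$ over the $n$ systems. In an irreducible block of dimension $N+1$ there is an orthonormal basis $|0\rangle,\dots,|N\rangle$ in which $Z|m\rangle=(N-2m)|m\rangle$, $J_-J_+|m\rangle=m(N-m+1)|m\rangle$, and
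\begin{equation}\label{eq.block}
J_-^2|m\rangle=c_m|m+2\rangle,\qquad c_m:=\sqrt{(m+1)(m+2)(N-m)(N-m-1)}.
\end{equation}
All our qubit examples have the same limit as the kernel
$$
K^\circ:=\sigma_-\otimes\sigma_-+\sigma_+\otimes\sigma_+ .
$$
To describe it we use the numbers
$$
w_m:=\frac{\Gamma(\frac{m+1}4)\Gamma(\frac{m+2}4)}{\Gamma(\frac{m+3}4)\Gamma(\frac{m+4}4)},
$$
which satisfy
\begin{equation}\label{eq.w}
w_0=2\varpi,\qquad\frac{w_{m+4}}{w_m}=\frac{(m+1)(m+2)}{(m+3)(m+4)},\qquad w_m\sim\frac4m .
\end{equation}

\begin{lemma}\label{lemma.density}
For the kernel $K^\circ$ we have $\kappa=2s$ and
$$
2\pi\kappa\|f\|_\infty=2\pi\kappa f(0)=\sum_{m\equiv0,1\ ({\rm mod}\ 4)}(1-q)q^mw_m .
$$
\end{lemma}

\begin{proof}
The limit of $J_-/\sqrt n$ is $\sqrt s\,a^*$, for an oscillator in the state $\sum(1-q)q^m|m\rangle\langle m|$. So $U=s(a^2+a^{*2})$ and $\kappa=2s$. After a phase rotation, which preserves the state, $e^{itU}$ is the dilation $\psi\mapsto e^{\kappa t/2}\psi(e^{\kappa t}\,\cdot)$ on $L^2(\mathbb R)$. The state has a positive integral kernel, so $\phi\geq0$ and $\|f\|_\infty=f(0)$.

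Let $f_m$ be the density of $U$ in $|m\rangle$, and $h_m$ the corresponding Hermite function. The Fourier transform of $f_m$ is bounded by $e^{-\kappa|t|/2}\|h_m\|_1\|h_m\|_\infty$, and these norms grow at most polynomially in $m$. Hence $f=\sum(1-q)q^mf_m$ converges uniformly. The transforms of $f_0$ and $f_1$ are $(\cosh\kappa t)^{-1/2}$ and $(\cosh\kappa t)^{-3/2}$, which gives $2\pi\kappa f_\epsilon(0)=w_\epsilon$ for $\epsilon=0,1$.

If $m\equiv\epsilon$ (mod 2), then $|m\rangle=P_m(U)|\epsilon\rangle$ for a real polynomial $P_m$, and $f_m=P_m^2f_\epsilon$. The three term recurrence at zero gives $P_m(0)^2=w_m/w_\epsilon$ if $m\equiv\epsilon$ (mod 4), and $P_m(0)=0$ otherwise.
\end{proof}

For the rest of this section let $\lambda=1$ and $K=K^\circ+|11\rangle\langle11|$. The matrix $|1\rangle\langle1|$ annihilates $\rho$, so $K$ is degenerate and has the same limit as $K^\circ$. Thus $\kappa=2$ and $2\pi f(0)=\varpi$.

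The state is the vector $|0\rangle$ of the block $N=n$. On the span of the vectors $|2j\rangle$, $0\leq j\leq M:=\lfloor n/2\rfloor$, the operator $T_n$ is a Jacobi matrix. Its eigenvalue equation is
\begin{equation}\label{eq.jacobi}
a_ju_{j+1}+(b_j-E)u_j+a_{j-1}u_{j-1}=0,\qquad a_j:=\frac{c_{2j}}n,\quad b_j:=\frac{2j(2j-1)}n,
\end{equation}
with $a_{-1}=a_M=0$. The measure $\mu_n$ is supported on its eigenvalues. In terms of $x=2j/n$ we have $a_j=nx(1-x)+O(1)$ and $b_j=nx^2+O(1)$.

\begin{lemma}\label{lemma.spacing}
In any fixed bounded interval, distinct eigenvalues of \eqref{eq.jacobi} are at distance at least $(4\pi-o(1))/\log n$.
\end{lemma}

\begin{proof}
Let $E$ be an eigenvalue in the interval and $u$ its real eigenvector with $u_0=1$. All estimates are uniform in $E$, for large $n$. Put $j_1:=\lceil n/4\rceil$ and $j_2:=\lceil3n/8\rceil$.

{\it Step 1: the oscillatory range.} We use the substitution of \cite{MNT}. For a large constant $j_0$ and $j_0\leq j\leq j_1$, define $\vartheta_j\in(0,\pi)$ and $\chi_j$ by
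$$
\cos\vartheta_j=\frac{E-b_j}{2\sqrt{a_ja_{j-1}}}\in\Big[-\frac34,\frac34\Big],\qquad\chi_j:=\sqrt{\frac{a_{j-1}}{a_j}}\,e^{i\vartheta_j}.
$$
The $\chi_j$ lie in a compact subset of the upper half plane, and the explicit formulas give $|\chi_j-\chi_{j-1}|\leq C(j^{-2}+n^{-1})$. Put $\zeta_j:=\sqrt{a_j}(u_{j+1}-\bar\chi_ju_j)$, so that $|\zeta_j|^2\asymp j(u_j^2+u_{j+1}^2)$. Equation \eqref{eq.jacobi} reads $u_{j+1}-\bar\chi_ju_j=\chi_j(u_j-\bar\chi_ju_{j-1})$, whence
\begin{equation}\label{eq.phase}
\zeta_j=e^{i\vartheta_j}\zeta_{j-1}\big(1+O(j^{-2}+n^{-1})\big).
\end{equation}
We take $j_0$ so large that these errors are below $1/2$; their sum is bounded. The first $j_0$ transfer matrices have invertible limits as $n\to\infty$. Therefore
\begin{equation}\label{eq.size}
u_j^2+u_{j+1}^2\asymp\frac1{j+1},\qquad0\leq j\leq j_1 .
\end{equation}

{\it Step 2: the tail.} We claim that $\sum_{j>j_1}u_j^2\leq C$. For $j\geq j_1$ put $\beta_j:=b_j-E\asymp n$ and
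$$
I_j:=\frac{a_j^2u_j^2}{\beta_{j+1}}+\frac{a_j^2u_{j+1}^2}{\beta_j}+a_ju_ju_{j+1}.
$$
Then $I_M=0$, and $I_{j_1}\leq C$ by \eqref{eq.size}. Substituting \eqref{eq.jacobi} gives
$$
I_{j-1}-I_j=\Big(\frac{a_{j-1}^2}{\beta_{j-1}}-\frac{a_j^2}{\beta_{j+1}}\Big)u_j^2 .
$$
For $j>j_1$ we have $a_j\leq a_{j-1}$, so the bracket is at least $a_{j-1}^2(\beta_{j-1}^{-1}-\beta_{j+1}^{-1})\geq0$. For $j\leq j_2$ this is bounded below by a positive constant. Summing over $j$ gives $\sum_{j_1<j\leq j_2}u_j^2\leq C$.

For $j>j_2$ we have $\beta_j\geq a_j+\frac32a_{j-1}$. Downward induction from $j=M$ in \eqref{eq.jacobi} then gives $|u_j|\leq\frac23|u_{j-1}|$, which proves the claim. Together with \eqref{eq.size} we obtain, for fixed large $\ell$,
\begin{equation}\label{eq.mass}
\|u\|^2\asymp\log n,\qquad\sum_{j<\ell}u_j^2+\sum_{j>n/\ell}u_j^2\leq C\log\ell .
\end{equation}

{\it Step 3: two nearby eigenvalues.} If the lemma fails, there are eigenvalues $E<E'$ along a subsequence with $(E'-E)\log n\to h\in[0,4\pi)$. Primes refer to $E'$. Fix a large integer $\ell$. For $\ell\leq j\leq n/\ell$ we have $\chi_j=i+O(1/\ell)$, and
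$$
\zeta_j=\sqrt{a_j}(u_{j+1}+iu_j)+O(1/\ell),\qquad\frac{\partial\vartheta_j}{\partial E}=-\frac{1+O(1/\ell)}{4j}.
$$
Since $\zeta'_\ell/\zeta_\ell\to1$, equation \eqref{eq.phase} gives, uniformly in this range,
\begin{equation}\label{eq.ratio}
\frac{\zeta'_j}{\zeta_j}=\exp\Big(-\frac{ih\log j}{4\log n}\Big)+O(1/\ell)+o(1).
\end{equation}

If $h=0$, then \eqref{eq.mass} and \eqref{eq.ratio} give $\|u-u'\|^2\leq(C\ell^{-2}+o(1))\log n$. For large $\ell$ this contradicts the orthogonality of $u$ and $u'$.

If $h>0$, take $j=\lfloor n/\ell\rfloor$. Summation by parts and \eqref{eq.mass} give
$$
a_j|u_{j+1}u'_j-u_ju'_{j+1}|=(E'-E)\Big|\sum_{l>j}u_lu'_l\Big|=o(1).
$$
The left side equals $|{\rm Im}(\bar\zeta_j\zeta'_j)|+O(1/\ell)$, and $|\zeta_j|\asymp1$. By \eqref{eq.ratio} we get $\sin(h/4)=O(1/\ell)$ for every large $\ell$. This is impossible for $0<h<4\pi$.
\end{proof}

\begin{theorem}[the bounds are attained]\label{th.pure}
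For $\rho=|0\rangle\langle0|$ and $K=|00\rangle\langle11|+|11\rangle\langle00|+|11\rangle\langle11|$,
$$
\lim_{n\to\infty}(\log n)\,d_K(\mu_n,\mu)=\varpi,\qquad\lim_{n\to\infty}(\log n)\,d_W(\mu_n,\mu)=\frac{\pi\kappa}2=\pi .
$$
\end{theorem}

\begin{proof}
By Theorem \ref{th.upper} only the lower bounds are needed. Fix $0<h<4\pi$ and put $h_n:=h/\log n$. For large $n$, Lemma \ref{lemma.spacing} provides an open interval of length $h_n$ inside $[0,2h_n]$ with no $\mu_n$-mass. Hence $2d_K\geq(f(0)-o(1))h_n$. Letting $h\to4\pi$ gives the constant $2\pi f(0)=\varpi$.

Let $g_n(x)$ be the distance from $x$ to the support of $\mu_n$. This function is $1$-Lipschitz, so $d_W\geq\int g_nf$. The support cuts a fixed bounded interval $I$ into at most $|I|/h_n+2$ pieces, and the integral of $g_n$ over a piece of length $y$ is at least $y^2/4$. By Cauchy--Schwarz,
$$
\int_Ig_n\geq\frac{|I|^2}{4(|I|/h_n+2)}=(1-o(1))\frac{h_n}4|I| .
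$$
Approximating $f$ from below by step functions gives $\liminf(\log n)\,d_W\geq h/4$. Let $h\to4\pi$.
\end{proof}

\section{Faithful states}\label{sec.faithful}

Now let $1/2<\lambda<1$. The block of dimension $N+1$, where $N=n-2\nu$, occurs $\binom n\nu-\binom n{\nu-1}$ times. The state $\rho^{\otimes n}$ is diagonal in the basis of \eqref{eq.block}, and the total weight of the copies of $|m\rangle$ is
\begin{equation}\label{eq.weight}
\binom n\nu\lambda^{n-\nu}(1-\lambda)^\nu\cdot\Big(1-\frac\nu{n-\nu+1}\Big)\cdot q^m .
\end{equation}
Call a block {\it typical} if $|N-sn|\leq n^{3/5}$. By Chebyshev's inequality the other blocks have total weight $O(n^{-1/5})$. On typical blocks the middle factor in \eqref{eq.weight} tends to $1-q$ uniformly.

The law $\mu_n$ is a mixture over many blocks, so a level spacing bound in each block is not enough. We shall find a value that many blocks share. As for truncated squeezing operators \cite{Ashhab}, it comes from the zero eigenvalue of a Jacobi matrix of odd size with zero diagonal.

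\begin{theorem}[the example of Gu\c{t}\u{a} and Butucea]\label{th.example}
Let $1/2<\lambda<1$ and $K=\frac12(\sigma_x\otimes\sigma_y+\sigma_y\otimes\sigma_x)$, as in \cite[Example 7.3]{GB}. Then
$$
\lim_{n\to\infty}(\log n)\,\mu_n(\{0\})=\frac\pi2\kappa\|f\|_\infty>0 .
$$
Consequently every limit point of $(\log n)\,d_K(\mu_n,\mu)$ lies between $\frac14\pi\kappa\|f\|_\infty$ and $\pi\kappa\|f\|_\infty$.
\end{theorem}

\begin{proof}
The unitary ${\rm diag}(1,e^{i\pi/4})$ commutes with $\rho$ and carries $K^\circ$ to $K$. So we may take $T_n=(J_-^2+J_+^2)/n$. Each block splits into two Jacobi matrices with zero diagonal, according to the parity $\epsilon\in\{0,1\}$ of $m$. Such a matrix has a one dimensional kernel if its size is odd, that is, if $N-\epsilon\equiv0$ or $1$ (mod 4). Otherwise it is invertible. For given $n$ and $\epsilon$ the condition selects one parity of $\nu$, and this has binomial probability $\frac12+O(s^n)$.

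The null vector is supported on $m\equiv\epsilon$ (mod 4) and satisfies $c_mu_m+c_{m+2}u_{m+4}=0$. By \eqref{eq.block} and \eqref{eq.w} it can be normalised so that
\begin{equation}\label{eq.null}
u_m^2=w_mw_{N-m}.
\end{equation}
Since $w_m\sim4/m$, we have $\|u\|^2\sim8N^{-1}\log N$ and $u_m^2\leq C/N$ for all $m$. On typical blocks $(\log n)u_m^2/\|u\|^2$ is therefore uniformly bounded, and it tends to $w_m/2$ for fixed $m\equiv\epsilon$ (mod 4). By \eqref{eq.weight} and dominated convergence,
$$
(\log n)\,\mu_n(\{0\})\longrightarrow\frac14\sum_{m\equiv0,1\ ({\rm mod}\ 4)}(1-q)q^mw_m .
$$
Lemma \ref{lemma.density} identifies the limit. Since $\mu$ has no atoms, $d_K\geq\mu_n(\{0\})/2$. The upper bound is Theorem \ref{th.upper}.
\end{proof}

\begin{corollary}\label{cor.levy}
Let $\rho$ be a faithful state on $\mathbb C^d$ and let $d_L$ be the L\'evy distance. If $\rho=\mathbf 1/d$, then $d_L(\mu_n,\mu)$ is polynomially small for every degenerate kernel. Otherwise there is a degenerate kernel of order two for which both $d_L(\mu_n,\mu)$ and $d_K(\mu_n,\mu)$ are of exact order $1/\log n$.
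\end{corollary}

\begin{proof}
If $\rho=\mathbf 1/d$ then $\omega=0$, so $\kappa=0$. Use Theorem \ref{th.upper} and the inequality $d_L^2\leq d_W$.

Otherwise, build $K^\circ$ on two eigenvectors of $\rho$ with eigenvalues $\lambda_0>\lambda_1$. Then $\kappa=2(\lambda_0-\lambda_1)>0$. At each site, the projection onto their span commutes with $T_n$ and with the state. Conditionally on $n'$ of these projections being equal to one, $T_n$ is a multiple of the qubit statistic for $n'$ systems. As $n'\geq(\lambda_0+\lambda_1)n/2$ with probability tending to one, Theorem \ref{th.example} gives $\liminf(\log n)\mu_n(\{0\})>0$. Conclude by Theorem \ref{th.upper} and $d_L\leq d_K\leq(1+\|f\|_\infty)d_L$.
\end{proof}

Theorem \ref{th.example} loses two factors of $2$ against the upper bound. Only half of the Jacobi matrices have a null vector, and half of its squared norm lies at the far end of the block. With a kernel of higher order we can cut the matrix at the same place in all typical blocks, and make the contribution of that end small.

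\begin{theorem}[optimality for faithful states]\label{th.faithful}
For every $1/2<\lambda<1$ and every integer $p\geq1$ there is a degenerate qubit kernel of order $4p+2$ with $\kappa>0$ and
$$
\limsup_{n\to\infty}\,(\log n)\,d_K(\mu_n,\mu)\geq\frac{1-q}{1+2/p}\,\varpi .
$$
Hence, when all orders are allowed, the constant $\varpi$ in Theorem \ref{th.upper} cannot be lowered by assuming that $\rho$ is faithful.
\end{theorem}

\begin{proof}
{\it Step 1: the kernel.} Fix an irrational $x_0\in(0,s/2)$. Let $P$ be the Taylor polynomial of degree two of the square root at $s^2$, and put
$$
g(y,z)=\sum_{a,b}g_{ab}y^az^b:=1-\Big(\frac{P(4y+z^2)-z}{2x_0}\Big)^p .
$$
Only terms with $2a+b\leq4p$ occur. Let $K$ be the average over permutations of
$$
\sum_{a,b}g_{ab}\,\sigma_-^{\otimes(a+2)}\otimes\sigma_+^{\otimes a}\otimes\sigma_z^{\otimes b}\otimes\mathbf 1^{\otimes(4p-2a-b)}+\text{adjoint}.
$$
The matrices $\sigma_\pm$ have mean zero and $g(0,s)=1$. So $\theta=0$, $K_1=0$ and $\binom r2K_2=K^\circ$. In particular $\kappa=2s$.

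Sum one of the displayed products over distinct positions of its $l=2+2a+b$ non-identity factors. By inclusion--exclusion and the commutation relations, the result is $J_-^2(J_-J_+)^aZ^b$ plus a fixed real combination of terms $n^{c'}J_-^2(J_-J_+)^{a'}Z^{b'}$ with $c'+2+2a'+b'<l$. It follows that in each block
$$
T_n=\frac1n\big(J_-^2G+GJ_+^2\big),\qquad G|m\rangle=G(m)|m\rangle,\qquad G(m)=H_n\Big(\frac mn,\frac Nn\Big).
$$
Here $H_n=H+n^{-1}\tilde H+O(n^{-2})$ in a fixed finite dimensional space of real polynomials, and
$$
H(x,v)=g\big(x(v-x),v-2x\big)=1-(x/x_0)^p+O(|v-s|^3).
$$
The last equality holds because $4x(v-x)+(v-2x)^2=v^2$.

{\it Step 2: a common cut.} On typical blocks,
$$
G(m)=1-\Big(\frac m{nx_0}\Big)^p+\frac1n\tilde H\Big(\frac mn,s\Big)+O(n^{-6/5}).
$$
For irrational $\xi$ and real $\alpha$ there are infinitely many $n$ such that $n\xi-\alpha$ is within $3/n$ of an integer \cite[Theorem 440]{HW}. So for infinitely many $n$ there is $m_0\in4\mathbb N$ with
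$$
m_0=nx_0+x_0\tilde H(x_0,s)/p+O(1/n).
$$
We keep only these $n$. Then $G(m_0)=O(n^{-6/5})$ on all typical blocks. As a function of a real variable $m\in[0,m_0]$, $G$ has second derivative $O(n^{-2})$, and its first derivative differs from that of $1-(m/m_0)^p$ by $o(1/n)$. Hence, uniformly,
\begin{equation}\label{eq.G}
G(m)=(1+o(1))\big(1-(m/m_0)^p\big),\qquad0\leq m\leq m_0-1 .
\end{equation}

{\it Step 3: an approximate null vector.} Define $u$ on $\{0,4,\dots,m_0\}$ by
$$
u_0=1,\qquad c_mG(m)u_m+c_{m+2}G(m+2)u_{m+4}=0,
$$
and set it equal to zero elsewhere. Then $T_nu=n^{-1}c_{m_0}G(m_0)u_{m_0}|m_0+2\rangle$, so $\|T_nu\|\leq Cn^{-1/5}\|u\|$. As in \eqref{eq.null}, for multiples $m$ of $4$ with $m\leq m_0-4$,
$$
u_m^2=\frac{w_mw_{N-m}}{w_0w_N}\,\frac{G(0)}{G(m)}\prod_{j<m,\ 4|j}\frac{G(j)G(j+4)}{G(j+2)^2}.
$$
We have $\sqrt{G(j)G(j+4)}\leq\frac12(G(j)+G(j+4))=G(j+2)+O(n^{-2})$. By \eqref{eq.G} each factor of the product is at most $1+C/(n(m_0-j))$, so the product is at most $1+o(1)$. Also $u_{m_0}^2\leq Cu_{m_0-4}^2=O(1)$. Therefore
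$$
w_0\|u\|^2\leq(1+o(1))\sum_{m<m_0,\ 4|m}\frac{w_m}{(1-m/N)\big(1-(m/m_0)^p\big)}+O(1).
$$
Up to $o(\log n)$, the end $m=0$ contributes $\log n$ to this sum and the end $m=m_0$ contributes $(\log n)/(p(1-x_0/s))$. Thus $w_0\|u\|^2\leq(1+2/p+o(1))\log n$.

Let $\Pi$ be the spectral projection of $T_n$ for the interval $I=[-n^{-1/10},n^{-1/10}]$. Then $\|u-\Pi u\|\leq Cn^{-1/10}\|u\|$, and so $\|\Pi|0\rangle\|\geq\|u\|^{-1}-Cn^{-1/10}$. Keeping only the terms $m=0$ of the typical blocks in \eqref{eq.weight}, we get
$$
\mu_n(I)\geq\frac{(1-q)w_0-o(1)}{(1+2/p)\log n}.
$$
Since $\mu(I)=O(n^{-1/10})$, $2d_K\geq\mu_n(I)-\mu(I)$ and $w_0=2\varpi$, the inequality follows. The last assertion is obtained by letting $p\to\infty$ and $\lambda\to1$.
\end{proof}

\section{Conclusions and outlook}

The convergence theorem of \cite{GB} for degenerate kernels of order two holds with rate $1/\log n$ in Wasserstein distance, and also in Kolmogorov distance when $\kappa>0$. In general it holds with no better rate. The obstruction is the instability of the limiting quadratic hamiltonian, which cannot occur for commuting variables. In the example of Theorem \ref{th.example}, approximating the distribution function to within $\epsilon$ requires a number of systems exponential in $1/\epsilon$.

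Two questions are left open. For faithful states and kernels of order exactly two with $\kappa>0$, our results only place the best Kolmogorov constant between $\varpi/4$ and $\varpi$. Also, we have not shown that every kernel with $\kappa>0$ converges slowly. The blocks of a mixed state may smooth out each other's spectra, and it would be interesting to know when they do.

\end{document}
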